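# Closed Torus-to-Torus Regression Models with One-to-One Links and Regular Errors: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Möbius regression on the circle with wrapped Cauchy errors can be applied repeatedly while the number of parameters stays bounded. This study determines which regression models on the $d$-dimensional torus share that closure property. The link may be any one-to-one Borel map. The additive error is assumed to be independent and *regular*: its density is positive and real-analytic, with no vanishing Fourier coefficient. In this class we give necessary and sufficient conditions for closure, on both the link and the error. In particular, closure excludes nonlinear interaction. After an integer change of coordinates, a closed link agrees almost everywhere with an affine map on some angles and separate Möbius maps, followed by a signed permutation, on the others. For every model in the class that is not closed, the $m$-step regression has Fisher information of rank at least $d+m-1$. We also list all connected Lie groups of smooth links that contain the rotations. They include Möbius links with a real interaction parameter and no branch cut.

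## 1 Introduction

The directions of wind and waves at sea form a pair of angles, that is, a point of a torus. Biswas and Banerjee (2025) proposed a torus-to-torus regression for such data and used it for six-hour predictions during two cyclones. Their link extends the Möbius link of circular regression. It couples the two angles through a real power $z^\eta$, and the error distribution is left unspecified.

**Challenges with Repeated Forecasts:** A six-hour model must be applied four times to give a daily forecast, and its intercept may change at every step. For a linear regression this causes no difficulty, because the intercepts merge into one. For a nonlinear regression, each step may leave its own trace in the forecast distribution. On the circle, the Möbius link with wrapped Cauchy errors avoids this growth: every forecast distribution is again wrapped Cauchy (Kato et al., 2008; Kato, 2010).

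**Motivation:** Many formulas on the torus reduce to a Möbius map in special cases. One would like an extension that lets the angles interact and keeps the structure that makes the circular model tractable. This raises two questions. Which finite-dimensional groups of links contain the rotations? Which pairs of a link and an error law keep a bounded number of parameters under repetition?

**Our Contributions:**

- For one-to-one Borel links and regular errors, we characterize the closed models in every dimension (Theorem 2). No continuity or parametric form is imposed on the link, and the error need not be infinitely divisible.
- In this class, closure rules out nonlinear interaction between the angles, up to an integer change of coordinates. If the error density is also entire, only affine links remain (Corollary 1).
- In the same class, the rank of the $m$-step Fisher information is either bounded or at least $d+m-1$ for every $m$.
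- We find all connected Lie groups of smooth links containing the rotations (Theorem 1). At the level of links, a real interaction parameter is possible without a branch cut.

Section 2 sets up notation and Section 3 reviews earlier work. Section 4 classifies the groups of links and states the main theorem. Sections 5 and 6 provide the analytic and algebraic lemmas, and Section 7 completes the proof. Section 8 draws consequences and compares them with the model of Biswas and Banerjee. Section 9 concludes.

## 2 Fourier Calculus on the Torus

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $e_k(x)=e^{\mathrm i k\cdot x}$ for $k\in\mathbb Z^d$. The dot product on $\mathbb C^d$ is bilinear. A *rotation* is a map $x\mapsto x+s$. An *integer change of coordinates* is an element of $GL_d(\mathbb Z)$, applied to predictor and response alike.

Operators act on trigonometric polynomials. We put $S^\alpha e_k=e_{k+\alpha}$ and identify a function $\psi$ on $\mathbb Z^d$ with the diagonal operator $e_k\mapsto\psi(k)e_k$. The operator $S^\alpha\psi$ is *homogeneous*, with *degree* $\alpha$ and *symbol* $\psi$. A *band operator* is a finite sum of homogeneous operators. A measure $p$ is viewed as a linear functional, and $pL$ means $p\circ L$. Thus
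$$(pS^\alpha\psi)(e_k)=\psi(k)\,p(e_{k+\alpha}).$$

For $v\in\mathbb C^d$, the vector field $X(\alpha,v)=-\mathrm i\,e_\alpha\,v\cdot\nabla$ has degree $\alpha$ and symbol $v\cdot k$. Its complex conjugate is $X(-\alpha,-\bar v)$, and
$$[X(\alpha,v),X(\beta,w)]=X\big(\alpha+\beta,\ (v\cdot\beta)w-(w\cdot\alpha)v\big).\tag{2.1}$$
For $\alpha\ne0$ and $v\neq0$, we call $(\alpha,v)$ a *Möbius pair* if $\alpha\cdot v=1$ and a *shear pair* if $\alpha\cdot v=0$. We also write
$$\Delta_\alpha h(k)=h(k+\alpha)-h(k),\qquad \delta^2_\alpha h(k)=h(k+\alpha)-2h(k)+h(k-\alpha).$$

## 3 Closure Properties of Möbius Models in the Literature

**Circular regression:** A Möbius map $M$ of the circle is given by
$$e^{\mathrm iM(\theta)}=\beta_0\frac{z+\beta_1}{1+\bar\beta_1z},\qquad z=e^{\mathrm i\theta},\quad|\beta_0|=1,\quad|\beta_1|<1.\tag{3.1}$$
Downs and Mardia (2002) used it as a link. The wrapped Cauchy laws, whose trigonometric moments are $a^k$ for $k\ge0$, are preserved by these maps and by convolution. This is the basis of McCullagh (1996), Kato et al. (2008) and Kato (2010). The same mechanism gives finite-dimensional descriptions of oscillator populations (Marvel et al., 2009; Tönjes and Pikovsky, 2020; Cestnik and Pikovsky, 2022). The sufficiency part of Theorem 2 builds on it.

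**Characterizations:** Knight (1976), Knight and Meyer (1976), and recently Berry and Trujillo (2026) fix the projective group and derive the Cauchy family. Letac (1977) fixes the Cauchy family and derives the maps that preserve it. Here neither the map nor the law is prescribed. Most of the work concerns interaction between angles, which has no counterpart on the circle.

**Lie algebra methods:** For $d\le2$, Theorem 1 can be extracted from the classical lists of transitive Lie group actions; see Mostow (1950). Gorbatsevich (1977) studies the structure of such groups in higher dimensions, and our root computation resembles that of Demazure (1970). Testing finite dimensionality through a Lie algebra of operators is an idea from nonlinear filtering (Brockett, 1981; Hazewinkel and Marcus, 1982). Conjugating by the one-step map is standard in discrete-time control (Jakubczyk and Sontag, 1990).

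## 4 Torus-to-Torus Regression Models Closed under Composition

### 4.1 Regression Curves

Choose $r\ge0$, vectors $\alpha_1,\dots,\alpha_r\in\mathbb Z^d$, and $v_1,\dots,v_r\in\mathbb C^d$ with $\alpha_i\cdot v_j=\delta_{ij}$. Let $\mathcal S$ be a finite-dimensional, rotation-invariant space of $\mathbb R^d$-valued trigonometric polynomials with mean zero. Assume that every frequency $\beta$ and every Fourier coefficient $w$ occurring in $\mathcal S$ satisfy
$$\beta\cdot w=\beta\cdot v_j=\alpha_j\cdot w=0\quad\text{for all }j.$$
For $s\in\mathbb T^d$, $Q\in\mathcal S$ and $|a_j|<1$, define, with the principal logarithm,
$$g(x)=x+s+Q(x)+2\sum_{j=1}^r\operatorname{Im}\big\{\bar v_j\log(1+a_je^{-\mathrm i\alpha_j\cdot x})\big\}.\tag{4.1}$$

**Theorem 1.** *The maps (4.1) form a connected Lie group of diffeomorphisms, and $g$ determines $(s,Q,a_1,\dots,a_r)$. Every finite-dimensional Lie algebra $\mathfrak g$ of smooth real vector fields on $\mathbb T^d$ that contains the constant fields is the Lie algebra of such a group. Hence these are all the connected Lie groups that act smoothly and faithfully on $\mathbb T^d$ and have the rotations as a Lie subgroup.*

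*Proof.* Each nonlinear term of (4.1) leaves the arguments of the other nonlinear terms unchanged, and $Q$ also leaves its own arguments unchanged. The $j$-th logarithmic term sends $z=e^{\mathrm i\alpha_j\cdot x}$ to $z'=(z+a)/(1+\bar az)$, where $a=a_j$. We have
$$(1+b/z')(1+a/z)=(1+b\bar a)(1+c/z),\qquad c=\frac{a+b}{1+b\bar a}.$$
So two such terms compose to a third, up to a rotation, and $b=-a$ gives the inverse. Conjugation by a rotation translates $Q$ and rotates each $a_j$. This proves the group property. The parameters are read from the Fourier coefficients of $g(x)-x$. Differentiation at the identity shows that the complexified Lie algebra is spanned by the constant fields, $\mathcal S$, and the fields $X(\alpha_j,v_j)$ and $X(-\alpha_j,\bar v_j)$.

Conversely, the complexification $\mathfrak g_{\mathbb C}$ is rotation-invariant, so it is spanned by finitely many fields $X(\beta,w)$. Suppose it contains $X(\alpha,v)$ with $\alpha\cdot v=1$, and $X(\beta,w)$ with $\beta\ne0$ and $w\neq0$. Put $b=v\cdot\beta$. By (2.1),
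$$(\operatorname{ad}X(\alpha,v))^nX(\beta,w)=X(\beta+n\alpha,w_n),\qquad w_{n+1}=(b+n)w_n-(w_n\cdot\alpha)v,$$
and $w_n=0$ for large $n$. If $w\notin\mathbb Cv$, reduction modulo $v$ gives $b\in\{0,-1,\dots\}$. If $w\in\mathbb Cv$, we get $b\in\{1,0,-1,\dots\}$. The same reasoning applies to $(-\alpha,-\bar v)$. Therefore $b=0$, or $b=1$ and $w\in\mathbb Cv$, or $b=-1$ and $w\in\mathbb C\bar v$.

Let $\Sigma$ be the set of $\gamma$ with $v\cdot\gamma=1$ and $X(\gamma,v)\in\mathfrak g_{\mathbb C}$. For $\gamma,\gamma'\in\Sigma$,
$$[X(\gamma,v),[X(\gamma,v),X(-\gamma',\bar v)]]=2X(2\gamma-\gamma',v).$$
A finite set closed under these reflections is a single point, so $\Sigma=\{\alpha\}$. Thus $b=\pm1$ occurs only for multiples of $X(\alpha,v)$ and its conjugate. If $b=0$, then
$$[X(\alpha,v),X(\beta,w)]=-(w\cdot\alpha)X(\alpha+\beta,v),$$
which forces $w\cdot\alpha=0$.

Finally, let $(\beta,w)$ and $(\gamma,u)$ be shear pairs whose fields lie in $\mathfrak g_{\mathbb C}$. The vector in $(\operatorname{ad}X(\beta,w))^nX(\gamma,u)$ equals $(w\cdot\gamma)^nu$ modulo $w$. Hence $w\cdot\gamma=0$ or $u\in\mathbb Cw$, and the second case also gives $w\cdot\gamma=0$. These are all the required relations. ∎

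**Example.** On $\mathbb T^2$, take $r=1$, $\mathcal S=\{0\}$, $\alpha_1=(1,0)$ and $\bar v_1=(1,\eta+\mathrm i\xi)$ with $\eta,\xi\in\mathbb R$. In complex notation, (4.1) becomes
$$(z,w)\longmapsto\left(\beta_0\frac{z+\beta_1}{1+\bar\beta_1z},\ \ \gamma_0\,w\left(\frac{1+\beta_1\bar z}{1+\bar\beta_1z}\right)^{\eta}|1+\beta_1\bar z|^{2\mathrm i\xi}\right).\tag{4.2}$$
The base of the power $\eta$ has argument in $(-\pi,\pi)$, so it never meets a branch cut. For each fixed $(\eta,\xi)$, these links form a group containing all rotations.

### 4.2 The Regression Model

Let $f:\mathbb T^d\to\mathbb T^d$ be a Borel map. Consider the repeated regression
$$Y_j=f(Y_{j-1})+s_j+\epsilon_j,\qquad j=1,\dots,m,\tag{4.3}$$
with intercepts $s=(s_1,\dots,s_m)\in(\mathbb T^d)^m$. The errors are independent of each other and of $Y_0$, with common density $q$. Put $\lambda(k)=E\,e_k(\epsilon_1)$. The error is *regular* if $q$ is positive and real-analytic and $\lambda(k)\ne0$ for all $k$.

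Let $p_s$ be the law of $Y_m$ for a fixed starting value. We absorb $f(Y_0)$ into $s_1$. Let $D_m$ be the maximal rank of the Fisher information of $\{p_s\}$. Let $R_m$ be the maximal rank of the Fisher information for $s$ when $(Y_0,Y_m)$ is observed and $Y_0$ is uniform.

**Definition.** The model $(f,q)$ is *closed* if $\sup_mD_m<\infty$.

This is a weak requirement, since only the intercepts vary and only one starting value is used. Below, $n^\pm=\max(\pm n,0)$.

**Theorem 2.** *Let $f$ be a one-to-one Borel map and let the error be regular. The following are equivalent.*

1. *The model is closed.*
2. *$\sup_mR_m<\infty$.*
3. *$R_m<d+m-1$ for some $m$.*
4. *There is an integer change of coordinates, to $(\theta_1,\dots,\theta_r,y)\in\mathbb T^r\times\mathbb T^{d-r}$ with $0\le r\le d$ and frequencies $k=(k_1,\dots,k_r,\ell)$, in which the link and the error have the following forms.*

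*The link satisfies, almost everywhere,*
$$f(\theta,y)=\Big(\Pi\big(M_1(\theta_1),\dots,M_r(\theta_r)\big),\ A_0y+y_0\Big),\tag{4.4}$$
*where the $M_i$ are Möbius maps, $\Pi$ is a signed permutation matrix, and $A_0\in GL_{d-r}(\mathbb Z)$.*

*With $A=\operatorname{diag}(\Pi,A_0)$ and $I=\{i:M_i\text{ is not a rotation}\}$, the error satisfies*
$$\lambda(k)=\frac{\mu(A^\top k)}{\mu(k)}\,C(A^\top k),\qquad C(k)=C_0(\ell)\prod_{i\in I}a_i(\ell)^{k_i^+}\,\overline{a_i(-\ell)}^{\,k_i^-}.\tag{4.5}$$
*Here $\mu$ and $C_0$ vanish nowhere, $\mu$ does not depend on $k_i$ for $i\in I$, and $0<|a_i|<1$. The $a_i$ are constant on the cells of a finite partition of $\mathbb Z^{d-r}$ whose cells are permuted by $A_0^\top$.*

**Note:**

- If $r=0$, the link is affine and (4.5) is no restriction.
- If $I=\{1,\dots,d\}$, then $\mu$ is constant, and (4.5) says that the error components are independent and wrapped Cauchy.
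- The factor $\mu$ lets a Cauchy error be split over several steps. For $f(\theta_1,\theta_2)=(\theta_2,M(\theta_1))$ with $M$ not a rotation, (4.5) says that the two error components are independent and that their sum is wrapped Cauchy.

## 5 Tangent Operators and Smoothness of the Link

The assumptions of Theorem 2 hold throughout Sections 5 and 7.

A *family* $\mathcal M=\{p_\sigma\}$ consists of probability measures indexed by a connected real-analytic manifold, with every $p_\sigma(e_k)$ analytic in $\sigma$. Let $T_\sigma$ be the complex span of the first derivatives of $p_\sigma$. The *rank* of $\mathcal M$ is $\max_\sigma\dim T_\sigma$. Points attaining it are *generic*, and they form an open set of full measure. A *subfamily* is obtained by composing with an analytic map of parameter manifolds. Let $\mathfrak L(\mathcal M)$ be the space of band operators $L$ with $p_\sigma L\in T_\sigma$ at every generic $\sigma$.

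Since $q$ extends holomorphically to a strip, $p_s$ has a positive density that is jointly analytic in $s$ and $x$. We denote the density by $p_s$ as well. Thus $\mathcal M_m=\{p_s\}$ is a family of rank $D_m$.

**Lemma 1.** *$\mathfrak L(\mathcal M)$ is a Lie algebra. It is unchanged on passing to a subfamily of the same rank.*

*Proof.* Let $L\in\mathfrak L(\mathcal M)$. Near a generic point there is a smooth complex vector field $\mathcal D_L$ on the parameter space with $\mathcal D_Lp_\sigma=p_\sigma L$. Then $[\mathcal D_L,\mathcal D_{L'}]p_\sigma=p_\sigma[L,L']$, which proves the first assertion.

Let $N$ be the rank. Membership in $\mathfrak L(\mathcal M)$ is the vanishing of analytic minors of order $N+1$, so it can be checked on any nonempty open set. At a generic point of the subfamily, choose $N$ real or imaginary parts of Fourier coefficients with independent differentials. Near the corresponding point of $\mathcal M$, all coefficients are functions of these $N$. Both families therefore map locally, by submersions, onto the same $N$-parameter family, and they give the same condition on $L$. ∎

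For $\mathcal M_m$, the bracket computation also applies to smooth vector fields $V$, for which $p_sV=-\operatorname{div}(p_sV)$, the right side denoting the divergence of the density times the field.

**Lemma 2.** *For almost every $s$, no Fourier coefficient of $p_s$ vanishes. There are generic points $s^0,\dots,s^n$ such that $\Phi=(\log(p_{s^j}/p_{s^0}))_{j=1}^n$ embeds $\mathbb T^d$ in $\mathbb R^n$.*

*Proof.* The family $\mathcal M_m$ contains all translates of its members. So the first assertion implies that no nonzero distribution annihilates every density $p_s$. The assertion is clear for $m=1$. At step $m+1$, the $k$-th coefficient is
$$\lambda(k)\,e_k(s_{m+1})\int(e_k\circ f)\,p_s\,dx.$$
By induction this analytic function is not identically zero, so it vanishes only on a null set.

If the ratios of generic densities failed to separate two points, a combination of two point masses would annihilate all $p_s$. If their differentials all vanished on a nonzero tangent vector, a first-order distribution at one point would do so. Compactness now gives finitely many ratios forming an injective immersion. ∎

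Both $f_*$ and convolution with $q$ are injective on measures. Hence the subfamily $\{q*f_*p_s\}$ of $\mathcal M_{m+1}$, given by $s_{m+1}=0$, has rank $D_m$. In particular, $d=D_1\le D_2\le\cdots$.

**Lemma 3.** *Suppose $D_{m+1}=D_m$. Then, after a change on a null set, $f$ is a smooth diffeomorphism. The Lie algebra $\mathfrak g$ generated by the constant fields and their pullbacks under $f$ is finite-dimensional, and $\mathfrak g_{\mathbb C}\subset\mathfrak L(\mathcal M_m)$. If $G$ is its group in Theorem 1, then $f=A\circ g$ with $A\in GL_d(\mathbb Z)$ and $g\in G$.*

*Proof.* The image of $f$ is Borel, and $f$ has a Borel inverse $h$ on it (Kechris, 1995, Section 15.A). Put $\nu_s=f_*p_s$ and let $s$ be generic. By equality of ranks, the derivatives in $s_{m+1}$ at $(s,0)$ lie in $q*f_*T_s$. So there are real-analytic functions $u_{s,i}\in T_s$ with
$$\partial_i\nu_s=f_*(u_{s,i}\,dx)=\big((u_{s,i}/p_s)\circ h\big)\,\nu_s.\tag{5.1}$$
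The multiplier on the right is bounded. After smoothing $\nu_s$ with the heat kernel, the logarithms of the densities are therefore uniformly Lipschitz. It follows that $\nu_s$ has a positive Lipschitz density $w_s$. In particular, $h$ is defined almost everywhere, and almost everywhere
$$w_s/w_{s^0}=(p_s/p_{s^0})\circ h,\qquad\partial_i\log w_s=(u_{s,i}/p_s)\circ h.$$

Thus $\Phi\circ h$ agrees almost everywhere with a Lipschitz map whose derivatives are smooth functions of $h$. As $\Phi$ is an embedding, $h$ has a Lipschitz version satisfying $\partial_ih=V_i\circ h$ for smooth fields $V_i$. This version is smooth, and it is injective on a set of full measure. The change of variables formula gives $|\det Dh|=w_s/(p_s\circ h)>0$. So $h$ is a covering with one sheet, and $f=h^{-1}$ almost everywhere. Changing $f$ on a null set affects neither $D_m$ nor $R_m$.

The $V_i$ are the pullbacks of the $\partial_i$, and (5.1) says that $\operatorname{div}(p_sV_i)=u_{s,i}\in T_s$. Constant fields also have divergence in $T_s$ in this sense. By the bracket computation, $\operatorname{div}(p_sV)\in T_s$ for every $V\in\mathfrak g$ and every generic $s$. If $\operatorname{div}(p_{s^j}V)=0$ for $j=0,\dots,n$, then $V\Phi=0$ and so $V=0$. Hence $\dim\mathfrak g\le(n+1)D_m$. By Theorem 1, $\mathfrak g$ consists of band operators.

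The rotation group $T$ and $f^{-1}Tf$ are compact tori in $G$. Both are maximal, since a map commuting with every rotation is a rotation. Any two maximal compact tori of a connected Lie group are conjugate, by the conjugacy of maximal compact subgroups (Iwasawa, 1949) and of maximal tori within them. So $fg^{-1}$ normalizes $T$ for some $g\in G$, and it is therefore affine. Its translation part can be absorbed into $g$. ∎

For such a link, define $B\phi(x)=E\,\phi(Ax+\epsilon_1)$ and $Pe_k=e_{A^\top k}$. Then
$$B^j=\Lambda_jP^j,\qquad\Lambda_j(k)=\prod_{i=1}^j\lambda\big((A^\top)^{-i}k\big),$$
$$B^jX(\alpha,v)B^{-j}=\Lambda_j\,X\big((A^\top)^j\alpha,\ A^{-j}v\big)\,\Lambda_j^{-1}.\tag{5.2}$$

**Lemma 4.** *Suppose the model is closed, and put $N=\max_mD_m$. Let $\mathfrak L$ be the Lie algebra generated by all $B^j\mathfrak g_{\mathbb C}B^{-j}$, $j\ge0$. There is a law $c$ with a smooth density and no vanishing Fourier coefficient such that $\dim(\gamma_*c)\mathfrak L\le N$ for every $\gamma\in G$.*

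*Proof.* Let $D_m=N$ for $m\ge m_0$. For such $m$, consider the family $G\mathcal M_m=\{\gamma_*p_s\}$. At generic $s$ its tangent space is $\gamma_*T_s$, by Lemma 3, so it has rank $N$. Its subfamilies $\mathcal M_m$ and $g_*\mathcal M_m$ have the same rank. Also $\{(g_*p_s)B\}$ is a subfamily of $\mathcal M_{m+1}$ of rank $N$. Lemma 1 gives
$$\mathfrak L(\mathcal M_m)=\mathfrak L(G\mathcal M_m)=\mathfrak L(g_*\mathcal M_m)=B\,\mathfrak L(\mathcal M_{m+1})B^{-1}.$$
Every $\mathfrak L(\mathcal M_m)$ with $m\ge m_0$ contains $\mathfrak g_{\mathbb C}$, so $\mathfrak L\subset\mathfrak L(G\mathcal M_{m_0})$. The bound $\dim p\mathfrak L\le N$ passes to coefficientwise limits, and hence holds throughout $G\mathcal M_{m_0}$. Choose $c=p_s$ as in Lemma 2. ∎

## 6 Three Algebraic Lemmas

Call a complex Lie algebra $\mathfrak L$ of band operators *thin* if it contains the constant fields and $\dim c\mathfrak L\le N<\infty$ for some functional $c$ with all $c(e_k)\neq0$. Write $\mathfrak L_\gamma$ for its space of homogeneous elements of degree $\gamma$. For a nowhere vanishing function $\Lambda$, we say that $\mathfrak L$ *carries* $(\alpha,v)$ *with weight* $\Lambda$ if it contains
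$$E=\Lambda X(\alpha,v)\Lambda^{-1}\quad\text{and}\quad F=\Lambda X(-\alpha,\bar v)\Lambda^{-1}.$$
A *damping* is a nowhere vanishing, exponentially decaying function with $\Lambda(-k)=\overline{\Lambda(k)}$. By regularity of the error, the ratios $\Lambda_{j'}/\Lambda_j$ from (5.2) are dampings for $j'>j$.

Thin algebras have four elementary properties.

**(F1)** Each $\mathfrak L_\gamma$ is finite-dimensional, because $W\mapsto cW$ is injective on it.

**(F2)** Let $W_n\in\mathfrak L$ be homogeneous, with each $k$ in the support of only finitely many of their symbols. Then $W_n=0$ for large $n$. Indeed, finitely many coordinates determine the elements of $c\mathfrak L$.

**(F3)** $\Lambda^{-1}\mathfrak L\Lambda$ is thin, with functional $c\Lambda$, and has the same diagonal elements. So one weight can always be normalized to $1$.

**(F4)** Suppose $\mathfrak L$ carries a Möbius pair with $v\in\mathbb Z^d$, and call $v\cdot k$ the *level* of $k$. If a homogeneous $W\in\mathfrak L$ is supported on one level $n\ne0$ and maps it to level $0$, then $W=0$. To see this for $n>0$, note that $F$ kills level $0$, so repeated brackets give $WF^j\in\mathfrak L$. This operator is supported on level $n+j$ and is nonzero if $W$ is. Now apply (F2). For $n<0$, use $E$.

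**Lemma 5.** *A thin algebra cannot carry shear pairs $(\beta_j,w_j)$ with weights $\Lambda_j$, $j=0,\dots,d$, such that $w_i\cdot\beta_j=0$ for all $i,j$ and every $\Lambda_j/\Lambda_{j-1}$ is a damping.*

*Proof.* Suppose it does. Put $U_j=\Lambda_jS^{\beta_j}\Lambda_j^{-1}$ and $l_j(k)=w_j\cdot k$. Then $E_j=l_jU_j$ and $F_j=\bar l_jU_j^{-1}$. The $l_j$ are constant on the cosets of $\sum_j\mathbb Z\beta_j$. We first show that the $U_j$ commute on any coset $\Sigma$ where all $|l_j|$ are sufficiently large. Such cosets exist because no $w_j$ is zero.

Fix $i\ne j$, normalize $\Lambda_i=1$, and let $\rho$ be the symbol of $U_j$. On $\mathfrak L_{\pm\beta_j}$, the map $\operatorname{ad}F_i\operatorname{ad}E_i$ acts on symbols as $-|l_i|^2\delta^2_{\beta_i}$. By (F1), it is annihilated by a nonzero polynomial that does not depend on $\Sigma$. Along each line $k+n\beta_i$ in $\Sigma$, both $\rho$ and $1/\rho$ therefore satisfy a recurrence with constant coefficients. Its characteristic roots tend to $1$ as $|l_i|\to\infty$.

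So $\rho$ and $1/\rho$ are sums of terms $n^be^{tn}$ with small $|t|$. Small distinct exponents are distinct modulo $2\pi\mathrm i$, so the product of the two sums is $1$ for all complex $n$. An entire function of exponential type without zeros is a constant times an exponential. Hence $\rho$ is a constant times $e^{tn}$ on the line, with $t$ small.

The diagonal operator $U_j^{-1}U_i^{-1}U_jU_i$ has value $\rho(k+\beta_i)/\rho(k)$ at $k$. It is therefore close to $1$ and constant along $\beta_i$. Exchanging $i$ and $j$ shows that it is constant along $\beta_j$. Thus $U_jU_i=\zeta U_iU_j$, for a scalar $\zeta$ close to $1$, on each coset of $\mathbb Z\beta_i+\mathbb Z\beta_j$ in $\Sigma$.

Suppose $\zeta\ne1$, and let $u$ be the restriction of $c$ to that coset. There, $(\operatorname{ad}E_i)^nE_j$ is a nonzero multiple of $U_i^nU_j$. So the functionals $uU_i^n$, $n\ge0$, span at most $N$ dimensions, and the same holds for $U_j$. The functionals $uU_i^aU_j^b$, $a,b\ge0$, then span a nonzero space of dimension at most $N^2$ on which both operators act invertibly. Taking determinants shows that $\zeta$ is a root of unity of order at most $N^2$. This is impossible when $\zeta\neq1$ is close enough to $1$. So the $U_j$ commute on $\Sigma$.

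Choose integers $n_j$, not all zero, with $\sum_{j=0}^dn_j\beta_j=0$. The operator $W=U_0^{n_0}\cdots U_d^{n_d}$ is diagonal and invertible. For $k\in\Sigma$ and $t\in\mathbb Z$, commutativity gives
$$W(k)^t=\frac{\Lambda_0(k)}{\Lambda_d(k)}\prod_{j=1}^d\frac{\Lambda_j}{\Lambda_{j-1}}\Big(k+t\sum_{i\ge j}n_i\beta_i\Big).$$
At least one of the partial sums is nonzero. The right side therefore tends to $0$ both as $t\to+\infty$ and as $t\to-\infty$, which the left side cannot do. ∎

**Lemma 6.** *Let a thin algebra $\mathfrak L$ carry a Möbius pair $(\alpha,v)$, and let $h\in\mathfrak L_0$. Then $\Delta_\alpha h$ takes finitely many values, and $\delta^2_\alpha h(k)=0$ unless $v\cdot k\in\{-1,0,1\}$.*

*Proof.* Normalize the weight to $1$. The symbol of $(\operatorname{ad}h)^nE$ is $(v\cdot k)(\Delta_\alpha h(k))^n$. By (F1), $\Delta_\alpha h$ takes finitely many values where $v\cdot k\ne0$. The same argument with $F$ covers the points where $v\cdot k\ne-1$.

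The space $\mathcal A=\Delta_\alpha\mathfrak L_0$ is finite-dimensional and contains the constants. Put $\omega(k)=(v\cdot k)(\bar v\cdot k+1)$. For $a=\Delta_\alpha h$, the symbol of $[F,[h,E]]$ is $(\omega a)(k)-(\omega a)(k-\alpha)$. Hence $\mathcal A$ is invariant under $Ja=\delta^2_\alpha(\omega a)$.

Restrict to a line $k_0+n\alpha$. There $Ja(n)=n^2\delta_\alpha^2a(n)+O(|n|)$. Since $Ja$ is bounded and $\delta^2_\alpha a$ takes finitely many values, $\delta^2_\alpha a(n)=0$ for large $|n|$. The bounded function $a$ is thus constant near each end of the line. So the set
$$Z=\{n:a(n)\ne a(n+1)\text{ for some }a\in\mathcal A\}$$
is finite. If it is empty, every $h\in\mathfrak L_0$ is affine on the line.

Otherwise let $n_-$ and $n_+$ be its least and greatest elements. Choose $a\in\mathcal A$ with $a(n_+)\neq0$ and $a(n)=0$ for $n>n_+$. Then $Ja(n_++1)=\omega(n_+)a(n_+)$ and $Ja(n_++2)=0$. These values agree because $n_++1\notin Z$. Thus $\omega(n_+)=0$, and symmetrically $\omega(n_-+1)=0$. At both points $v\cdot k\in\{-1,0\}$. Since $\delta^2_\alpha h(n)\ne0$ requires $n_-+1\le n\le n_++1$, the lemma follows. ∎

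**Lemma 7.** *Let a thin algebra $\mathfrak L$ carry Möbius pairs $(\alpha,v)$ and $(\alpha,v')$ with weights $1$ and $\Lambda$, where $\Lambda$ is a damping. Then $v=v'\in\mathbb Z^d$. There is a function $a$ on $\{k:v\cdot k=0\}$, taking finitely many values and satisfying $0<|a|<1$, such that*
$$\Lambda(k+n\alpha)=\Lambda(k)\,a(k)^{n^+}\,\overline{a(-k)}^{\,n^-}\qquad(v\cdot k=0,\ n\in\mathbb Z).\tag{6.1}$$
*Moreover, $\mathfrak L_0$ contains the function given, for $v\cdot k=0$, by*
$$H(k+n\alpha)=n^+a(k)-n^-/\,\overline{a(-k)}.\tag{6.2}$$

*Proof.* Let $E,F$ and $E',F'$ be the operators of the two pairs. Put $\rho(k)=\Lambda(k+\alpha)/\Lambda(k)$ and
$$Q_1(k)=(v'\cdot k)(\bar v\cdot k+1)\rho(k),\qquad Q_2(k)=(v\cdot k)(\bar v'\cdot k+1)/\rho(k).$$
The diagonal operators $h_1=[F,E']$ and $h_2=[F',E]$ have symbols $h_i(k)=Q_i(k)-Q_i(k-\alpha)$.

The function $h_1$ cannot be affine on a whole line $k_0+n\alpha$. Otherwise $Q_1$ would be a polynomial in $n$ and $\rho$ would be rational for large $|n|$. Then $|\rho|$ would have the same limit in $[0,\infty]$ at both ends. Exponential decay of $\Lambda$ requires a limit below $1$ at $+\infty$ and above $1$ at $-\infty$.

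If $v\notin\mathbb Z^d$, Lemma 6 makes $h_1$ affine on a line where $v\cdot k\notin\mathbb Z$. If $v\ne v'$, Lemma 6 applied to both pairs makes it affine on a line where $|(v-v')\cdot k|>2$. Therefore $v=v'\in\mathbb Z^d$.

Index each line by the level $n$. By Lemma 6, $h_1$ and $h_2$ are affine for $n\ge1$. So on $n\ge0$, both $Q_1$ and $Q_2$ are polynomials of degree at most two that vanish at $0$. Their product is $n^2(n+1)^2$, which forces $Q_1=a\,n(n+1)$ for a constant $a\neq0$ depending on the line. Thus $\rho(n)=a$ for $n\ge1$, and decay gives $|a|<1$. Since $\Delta_\alpha h_1=2a$ there, only finitely many values of $a$ occur.

The symmetry $\rho(k)=1/\overline{\rho(-k-\alpha)}$ shows that $\rho$ is also constant for $n\le-2$. Now $[F,F']$ lowers the level by two and has symbol
$$n(n-1)\Big(\frac1{\rho(n-1)}-\frac1{\rho(n-2)}\Big).$$
This is supported on level $2$, so it vanishes by (F4). Hence $\rho(0)=a$, and the symmetry determines $\rho(-1)$. This proves (6.1), and $H=h_1/2$ satisfies (6.2). ∎

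## 7 Proof of the Classification

### 7.1 Necessity: (1) implies (4)

Take $f=A\circ g$, $\mathfrak g$, $\mathfrak L$ and $c$ from Lemmas 3 and 4. The algebra $\mathfrak L$ is thin. For a pair $(\alpha,v)$ whose field lies in $\mathfrak g_{\mathbb C}$, write
$$\alpha_j=(A^\top)^j\alpha,\qquad v_j=A^{-j}v,\qquad E_j=B^jX(\alpha,v)B^{-j}.$$
By (5.2), $\mathfrak L$ carries $(\alpha_j,v_j)$ with weight $\Lambda_j$ for every $j\ge0$.

**Step 1: There are no shear pairs.** Suppose $(\alpha,v)$ is one, and let $\Gamma=\{k\in\mathbb Z^d:v\cdot k=0\}$. We claim that, for some $n\ge1$,
$$v\cdot\alpha_{nj}=0\quad\text{for all }j\in\mathbb Z.\tag{7.1}$$
If some $v_n$ with $n\ge1$ annihilates $\Gamma$, then $\Gamma\subset(A^\top)^n\Gamma$. These are saturated lattices of the same rank, so they are equal. As $\alpha\in\Gamma$, (7.1) follows.

Otherwise, use the maps $\gamma_\tau(x)=x+\tau\operatorname{Re}(v\,e_\alpha(x))$, which lie in $G$. For $k\notin\Gamma$, the function $\operatorname{Re}((v\cdot k)e_\alpha)$ has an absolutely continuous distribution. By the Riemann–Lebesgue lemma, as $\tau\to\infty$,
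$$(\gamma_{\tau*}c)(e_k)\longrightarrow u(e_k):=c(e_k)\,1_\Gamma(k).$$
Lemma 4 gives $\dim u\mathfrak L\le N$. For $j\geq1$, the functional $uE_j$ is supported on $\Gamma-\alpha_j$. It is nonzero, since $v_j\cdot\alpha_j=0$ and $v_j$ does not annihilate $\Gamma$. So only finitely many of these cosets occur, and $v\cdot\alpha_j$ takes finitely many values for $j\ge1$.

By the Cayley–Hamilton theorem, this sequence obeys a linear recurrence of order $d$ that can be run in both directions. Two blocks of $d$ consecutive terms coincide, so the sequence is periodic on $\mathbb Z$. Since $v\cdot\alpha_0=0$, (7.1) holds again.

Now $v_{ni}\cdot\alpha_{nj}=v\cdot\alpha_{n(j-i)}=0$. The pairs with indices $0,n,\dots,dn$ contradict Lemma 5.

**Step 2: Möbius pairs are periodic and integral.** Since $\sup_{k\ne0}|\lambda(k)|<1$, the laws $cB^n$ converge coefficientwise to the uniform law $u$. The identity $cB^nE_j=cE_{j+n}B^n$ shows, in the limit, that the $uE_j$ span at most $N$ dimensions. For a Möbius pair, $uE_j$ is nonzero and supported at the single point $-\alpha_j$. Hence $\alpha_n=\alpha$ for some $n\ge1$, and Lemma 7 gives $v_n=v\in\mathbb Z^d$.

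Let $\mathcal R$ be the finite set of all pairs $\pm(\alpha_j,v_j)$ that arise in this way, and let $n$ be a common period. Each member of $\mathcal R$ is carried with two weights $\Lambda_j$ and $\Lambda_{j+n}$. By (F3), Lemma 7 applies to it with $\Lambda=\Lambda_{j+n}/\Lambda_j$.

**Step 3: The form of the link.** Let $(\alpha,v)$ and $(\alpha',v')$ belong to $\mathcal R$.

Suppose first that $v'\ne\pm v$. Both vectors are primitive, so there is a $k$ with $v\cdot k=0$ and $|v'\cdot k|\ge2$. Let $H$ be the function (6.2) for $(\alpha,v)$. Lemma 6 for $(\alpha',v')$ gives $H(k+\alpha')+H(k-\alpha')=0$. If $t=v\cdot\alpha'$ were nonzero, one term would have modulus below $|t|$ and the other above $|t|$. So $v\cdot\alpha'=0$, and likewise $v'\cdot\alpha=0$.

Suppose next that $v'=v$ and $\gamma=\alpha'-\alpha\ne0$. On frequencies fixed by $(A^\top)^n$ we have $\Lambda_{j+n}/\Lambda_j=\Lambda_n$ for all $j$. Put $L(t)=\log|\Lambda_n(t\gamma)|$. For integers $t>t'$, apply (6.1) for both pairs at the point
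$$t\gamma+(t-t')\alpha=t'\gamma+(t-t')\alpha'.$$
It follows that the quotients $(L(t)-L(t'))/(t-t')$ form a finite set. In particular, the increments of $L$ are bounded. Since $L$ is even, the quotient for $(t+1,-t)$ equals $(L(t+1)-L(t))/(2t+1)$. It tends to zero and so is eventually zero. Then $L$ is eventually constant, contrary to the decay of $\Lambda_n$.

Thus $\mathcal R=\{\pm(\alpha^i,v^i):1\le i\le r\}$ with $\alpha^i\cdot v^j=\delta_{ij}$, and
$$\mathbb Z^d=\mathbb Z\alpha^1\oplus\dots\oplus\mathbb Z\alpha^r\oplus\{k:v^i\cdot k=0\text{ for all }i\}.$$
Choose integer coordinates in which $\alpha^i=v^i=\mathbf u_i$, the $i$-th unit vector. The matrix $A^\top$ permutes the vectors $\pm\mathbf u_i$, $i\le r$, and preserves the last summand. Theorem 1 now gives (4.4). By the definition of $\mathfrak g$, its Möbius pairs are exactly $\pm(\mathbf u_i,\mathbf u_i)$ for $i\in I$.

**Step 4: Weighted shifts in different angles commute.** Let $\pi$ be the permutation of $\{1,\dots,r\}$ induced by $A^\top$, and put $I_j=\pi^j(I)$. Every $i\le r$ lies in some $I_j$ with $j\geq0$. For $i\in I_j$, the algebra $\mathfrak L$ carries $(\mathbf u_i,\mathbf u_i)$ with weight $\Lambda_j$, and we set
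$$S_i=S^{\mathbf u_i},\qquad U_{i,j}=\Lambda_jS_i\Lambda_j^{-1}.$$
We claim that $U_{i,j}$ and $U_{i',j'}$ commute when $i\ne i'$.

Take $i=1$ and $i'=2$, and normalize $\Lambda_j=1$. We must show that the symbol $\rho$ of $U_{2,j'}$ does not depend on $k_1$. Let $E,F$ and $E',F'$ be the operators of the two pairs, and let $H$ be the function (6.2) for the first. The map $\operatorname{ad}H$ multiplies the symbol of $F$ by a function with finitely many values, whose modulus is below $1$ exactly when $k_1\ge1$. A polynomial in $\operatorname{ad}H$ therefore produces $F^+=S_1^{-1}k_1^+\in\mathfrak L$.

Let $W\in\mathfrak L_{\pm\mathbf u_2}$ have symbol $\psi$. The symbol of $(\operatorname{ad}F^+)^tW$ vanishes for $k_1<t$, and for $k_1\ge t$ it is
$$k_1(k_1-1)\cdots(k_1-t+1)\,\Delta_{\mathbf u_1}^t\psi(k-t\mathbf u_1).$$
By (F2), $\psi$ is a polynomial in $k_1\ge0$. The symbols of $E'$ and $F'$ are $k_2\rho(k)$ and $k_2/\rho(k-\mathbf u_2)$. So for $k_2\notin\{-1,0\}$, both $\rho$ and $1/\rho$ are polynomials in $k_1\ge0$, and hence constant.

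Consequently $[F^+,F']$ is supported on $k_2=1$, and $[F^+,E']$ on $k_2=-1$. Both vanish by (F4), which settles the two remaining values of $k_2$. The symmetry $\rho(k)=1/\overline{\rho(-k-\mathbf u_2)}$ covers $k_1\le0$ and proves the claim.

**Step 5: The form of the error.** Let $j(i)$ be the least $j\ge0$ with $i\in I_j$. Since the operators $U_{i,j(i)}$ commute, there is a unique nowhere vanishing $\mu$ with
$$\mu(0,\ell)=1,\qquad U_{i,j(i)}=\mu S_i\mu^{-1}\quad(1\le i\le r).$$
For $i\in I$ we have $j(i)=0$, so $\mu$ does not depend on $k_i$. Define the diagonal operator $C$ by $B\mu=\mu CP$. This is the first equation of (4.5). Conjugating by $B$ gives
$$U_{\pi(i),\,j(i)+1}=(\mu C)\,S_{\pi(i)}\,(\mu C)^{-1}.$$

Write $i'=\pi(i)$ and $j=j(i)+1$. If $i'\notin I$, then $j=j(i')$, so $C$ does not depend on $k_{i'}$. If $i'\in I$, then $CS_{i'}C^{-1}=\Lambda_jS_{i'}\Lambda_j^{-1}$. Lemma 7, with weights $1$ and $\Lambda_j$, shows that $C$ has the form (6.1) in direction $\mathbf u_{i'}$, with some function $a_{i'}$. By Step 4, the diagonal operator $U_{i',0}^{-1}U_{i',j}$ commutes with a weighted shift in each of the other first $r$ directions. So $a_{i'}$ depends only on $\ell$. This proves the formula for $C$.

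It remains to find the partition. Conjugation by $B$ maps the finite-dimensional space $\mathfrak L_0$ injectively into itself, so $\mathfrak L_0$ is invariant under composition with $(A^\top)^{\pm1}$. Let $H_i$ be the function (6.2) belonging to $a_i$. The functions
$$\ell\mapsto H_i\big((A^\top)^t(\pm\mathbf u_{i'}+(0,\ell))\big),\qquad i\in I,\quad i'\le r,\quad t\in\mathbb Z,$$
span a finite-dimensional space invariant under $A_0^\top$. Each takes finitely many values, and the $a_i$ are among them. Their common level sets form the required partition.

### 7.2 Sufficiency: (4) implies (2)

Absorbing rotations into the intercepts, write $f=A\circ g$, where $g$ moves only the angles $\theta_i$ with $i\in I$. Put $K_s\phi(x)=E\,\phi(f(x)+s+\epsilon_1)$. Then $K_s=g^*B\tau_s$, where $g^*\phi=\phi\circ g$ and $\tau_s\phi=\phi(\cdot+s)$. The number $R_m$ is the maximal dimension of the span of the first derivatives, in the intercepts, of $\mathcal K=K_{s_1}\cdots K_{s_m}$.

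Refine the partition so that $\ell\mapsto-\ell$ also permutes its cells. Let $\mathfrak K$ be the span of the constant fields and the finitely many operators
$$\mu\,S_i^t\,k_i^\pm\,1_\Omega(\ell)\,\mu^{-1},\qquad i\le r,\quad t\in\{-1,0,1\},\quad\Omega\text{ a cell}.$$
Conjugation by $\tau_s$ or by $C$ multiplies each of them by a scalar. Since $B=\mu CP\mu^{-1}$, conjugation by $B$ also preserves $\mathfrak K$.

Let $\mathcal W$ consist of the functions that are smooth in $(\theta_i)_{i\in I}$ and trigonometric polynomials in the other angles. Both $\mathfrak K$ and $g^*$ act on $\mathcal W$. The generators with $i\notin I$ commute with $g^*$. For $i\in I$, the factor $\mu$ cancels, and $S_i^tk_i^\pm$ is a Möbius vector field composed with the projection onto positive or negative frequencies in $\theta_i$. A Möbius map preserves holomorphic and antiholomorphic functions on the disc. It therefore commutes with these projections up to constants, which the vector field kills. So conjugation by $g^*$ preserves $\mathfrak K$.

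We show by induction on $m$ that each first derivative of $\mathcal K$ equals $\mathcal KL$ on trigonometric polynomials, for some $L\in\mathfrak K$. For the last intercept, $L$ is a constant field. Once such an identity holds, uniform convergence of Fourier series extends it to $\mathcal W$. The next factor $K_{s_{m+1}}$ maps trigonometric polynomials into $\mathcal W$, and $LK_{s_{m+1}}=K_{s_{m+1}}L'$ with $L'\in\mathfrak K$. This completes the induction, and $R_m\le\dim\mathfrak K$.

### 7.3 The Remaining Implications

The information matrix defining $R_m$ is an average, over $Y_0$, of information matrices of $\mathcal M_m$. These have rank $D_m$ for almost every $(s,Y_0)$. Hence $D_m\le R_m$, and (2) implies (1). Clearly (2) implies (3).

Assume (3). Then $D_m<d+m-1$, so two consecutive terms of $D_1\le\dots\le D_m$ agree. By Lemma 3 we may take $f$ to be a diffeomorphism. Each $K_s$ is then injective on $C(\mathbb T^d)$ and has dense range.

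For $n\ge2$, let $\mathcal V_j$ be the span of the derivatives of $K_{s_1}\cdots K_{s_{n+1}}$ in $s_j$. The outer factors can be cancelled. So for almost every $s$, the spaces $\mathcal V_1+\dots+\mathcal V_n$ and $\mathcal V_2+\dots+\mathcal V_{n+1}$ both have dimension $R_n$. Their intersection contains $\mathcal V_2+\dots+\mathcal V_n$, which has dimension $R_{n-1}$. Therefore
$$0\le R_{n+1}-R_n\le R_n-R_{n-1}.$$
Since $R_1=d$, condition (3) makes some increment zero. All later increments vanish, which gives (2). Theorem 2 is proved. ∎

## 8 Consequences and Comparison

**Corollary 1.** *Let $f$ be one-to-one and Borel, and let the error be regular with a density that extends to an entire function on $\mathbb C^d$. Then the model is closed if and only if $f$ is affine almost everywhere.*

*Proof.* Affine links are closed by Theorem 2. If a closed link is not affine, Steps 1 and 2 and (6.1) give $\Lambda_n(t\alpha)=a^t$ for all $t\ge0$, with $\alpha\ne0$ and $a\ne0$. But the Fourier coefficients of an entire density decay faster than every exponential. ∎

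This covers every nonsingular wrapped normal error. It also covers the bivariate von Mises sine and cosine errors used in the simulations of Biswas and Banerjee (2025), for given positive concentrations and all but countably many values of the dependency parameter. Indeed, each Fourier coefficient is analytic in that parameter and nonzero at independence.

**Links with a real interaction parameter:** For $\beta_1\neq0$, the link (4.2) has the Möbius pair with $v=(1,\eta-\mathrm i\xi)$. By Step 2, it can be closed under a regular error only if $\xi=0$ and $\eta\in\mathbb Z$. In that case it merely rotates $wz^{-\eta}$, so the interaction disappears in the coordinates $(z,wz^{-\eta})$. Thus a group of links can support an interaction that no closed model with regular errors supports.

**The model of Biswas and Banerjee:** With $t=z^\eta\bar w$, their link is
$$(u,v)=\left(\beta_0\frac{t+\beta_1}{1+\bar\beta_1t},\ \gamma_0\frac{1+\gamma_1t}{t+\bar\gamma_1}\right).$$
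It maps the torus into a curve, so it lies outside Theorem 2. It also shows that injectivity cannot be dropped.

Let $\eta$ be a positive integer, let $|\beta_1|,|\gamma_1|<1$, and take independent wrapped Cauchy errors. Then $u^\eta\bar v=b(t)$ is a finite Blaschke product. If $t$ is wrapped Cauchy with parameter $a$, the Poisson formula gives $E\,b(t)^k=b(a)^k$ for $k\geq0$. So $t$ is wrapped Cauchy at every step. The law of $Y_m$ depends only on the parameter of $t$ at the previous step and on $s_m$, and hence $D_m\le4$. For these parameter values, their model combines interaction with closure by reducing two angles to one.

## 9 Discussion and Conclusion

For regular errors, a torus-to-torus regression cannot be one-to-one, nonlinearly interacting and closed at the same time. Theorem 2 lists the one-to-one models that are closed. For all other one-to-one models, the number of locally identifiable parameters of the $m$-step regression grows at least linearly in $m$. Theorem 1 describes the larger choice available when only the links must form a finite-dimensional group.

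Some restriction on the error is necessary. If $q$ is a trigonometric polynomial, as for cardioid errors, every forecast density is a trigonometric polynomial of bounded degree, and every link is closed. We have not determined how far analyticity of $q$ can be weakened. We have also not classified closed models with many-to-one links. Section 8 shows that these include interacting models, so they are a natural place to look for tractable joint forecasts of wind and wave directions.
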